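# Convergence of the Iterated Dantzig Selector for Sparse Generalized Eigenvalue Problems with Application to Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SELP method of Safo, Ahn, Jeon and Jung makes a generalized eigenvector of a pair $(M,S)$ sparse by solving a Dantzig-type linear program, and repeats this step until the estimate stops changing. We ask for which $S$ the repetition converges. Let $\Delta(S)$ be the largest $\ell_1$ norm of the coefficients when one variable is regressed on the others under covariance $S$. For generic $S$ of dimension at least five and a small tuning parameter, the threshold is $\Delta(S)=1$. Below it, the iteration converges geometrically whenever the leading eigenvalue is simple. Above it, there is always an $M$ for which it oscillates forever. In growing dimension the change is abrupt: even when $\Delta(S)\le 1+\epsilon$, $\|S-I\|\le\epsilon$ and $\lambda_2/\lambda_1\le\epsilon$, it is PPAD-hard to find any vector near the leading eigenvector that passes the stopping rule with a small constant tolerance. The same threshold governs Gaussian canonical correlation analysis with generic within-set correlations and fixed dimensions of at least five. With a lasso step in place of the linear program, convergence for small tuning parameters needs no condition on $\Delta$.

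## 1 Introduction

Many sparse multivariate methods alternate a power step with a step that removes small loadings. The lasso and the Dantzig selector (Candès and Tao, 2007) are natural choices for the second step. They obey parallel error bounds (Bickel et al., 2009) and are often treated as interchangeable. Safo et al. (2016) chose the Dantzig selector for their method of sparse estimation with linear programming (SELP), and iterated it for canonical correlation analysis (CCA). They observed convergence after four or five rounds, but their theory concerns a single round. We determine when the iteration converges.

### 1.1 A Six-Variable Example

Let $X\in\mathbb R^4$ and $Y\in\mathbb R^2$ be jointly Gaussian with

$$
\Sigma_{xx}=\begin{pmatrix}1&.52&.52&.05\\ .52&1&0&0\\ .52&0&1&0\\ .05&0&0&1\end{pmatrix},\qquad \Sigma_{yy}=I_2. \tag{1}
$$

Let the first canonical pair have directions $(1,1,1,0)$ and $(1,1)$, with correlation $.5$. Let the second have directions $(-3,2,2,.8)$ and $(1,-1)$, with correlation $.4$.

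This is an easy estimation problem. Yet if the tuning parameters tend to zero more slowly than $n^{-1/2}$, then with probability tending to one the SELP iteration adds and removes $X_4$ forever. Whether that variable is reported depends on the iteration limit.

### 1.2 The Iterated Generalized Eigenvalue Problem

Let $M$ be nonnegative definite and $S$ positive definite, both $p\times p$. Let $\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of $Mv=\lambda Sv$, and let $\tilde v$ be the leading eigenvector with $\|\tilde v\|_2=1$. For a single pair $(M,S)$, the SELP iteration is

$$
u_{t+1}\in\arg\min_u\{\|u\|_1:\ \|Mv_t-Su\|_\infty\le\tau\},\qquad v_{t+1}=u_{t+1}/\|u_{t+1}\|_2, \tag{2}
$$

with $\tau>0$ and, by default, $v_0=\tilde v$. Safo et al. multiply $Su$ by an eigenvalue estimate, but a positive factor disappears on normalization.

Convergence theory for sparse eigenvectors covers methods that improve an objective at each step (Sriperumbudur et al., 2009) and truncated gradient or power iterations (Tan et al., 2018; Gao and Ma, 2023; Kumar et al., 2026). These analyses do not apply to (2).

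The closest earlier result is due to Meinshausen et al. (2007). They proved that the Dantzig selector equals the lasso when $S^{-1}$ is strictly diagonally dominant, and observed that its path can be irregular otherwise. James et al. (2009) and Asif and Romberg (2010) give further conditions for equality. These results compare single solutions. They do not say whether a difference between the two estimators matters under iteration.

Our main contributions are two. First, diagonal dominance is necessary for stability of (2), for every generic $S$ with $p\ge5$. Sufficiency follows from the result of Meinshausen et al. and a contraction argument. Second, an arbitrarily small violation of dominance lets (2) imitate any piecewise affine circuit, which makes its fixed points PPAD-hard to find. We know of no earlier result of either kind.

Section 2 states these results and Section 3 applies them to CCA. Section 4 returns to the example, and Section 5 is a discussion. Proofs are in the Appendix.

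## 2 Iterated Sparse Estimation by Linear Programming

For $\Omega=S^{-1}$ define

$$
\Delta(S)=\max_i\sum_{l\ne i}|\Omega_{il}|/\Omega_{ii}.
$$

The numbers $-\Omega_{il}/\Omega_{ii}$ are the coefficients in the regression of variable $i$ on the others. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the largest absolute column sum.

Call $S$ *generic* if $\Omega\zeta$ has no zero entry when $\zeta$ is a vertex of $[-1,1]^p$, and at most one zero entry when $\zeta$ lies on an edge. This excludes only a null set of covariance or correlation matrices. Its purpose is to rule out ties in the linear program; compare Dicker and Lin (2013). A generic matrix has $\Delta(S)\neq1$.

### 2.1 Convergence Below the Threshold

**Theorem 2.1.** *Let $\delta=1-\lambda_2/\lambda_1>0$. Suppose that $\Delta(S)<1$ and*

$$
\frac{\tau\sqrt p}{\lambda_1\lambda_{\min}(S)}\le\frac{\delta^2}{50}.
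$$

*Then there is a unit vector $\hat v$ with the following property. From every unit $v_0$ whose angle with $\tilde v$ in the $S$ inner product is at most $\pi/4$, the iterates are uniquely defined and $\|v_t-\hat v\|_2=O((1-\delta/2)^t)$.*

When $p$ exceeds the sample size, it suffices to impose the condition on the population pair $(\mathcal M,\mathcal S)$, provided that its signal is sparse.

**Corollary 2.2.** *Fix $s$ and $\gamma\in(0,1)$. Suppose that $(\mathcal M,\mathcal S)$ has leading eigenvalue $1$, unit leading eigenvector $v$, and second eigenvalue at most $1-\gamma$. Suppose that all its eigenvectors with nonzero eigenvalue are supported in a set $J$ of size $s$, that $\gamma I\preceq\mathcal S_{JJ}\preceq\gamma^{-1}I$, and that $\Delta(\mathcal S)\le1-\gamma$. Assume*

$$
\max\{\|S-\mathcal S\|_{\max},\ \|M-\mathcal M\|_{\max},\ \|Mv_0-\mathcal Mv\|_\infty\}\le\varepsilon. \tag{3}
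$$

*There is $C=C(s,\gamma)$ such that, if $C\varepsilon\le\tau\le1/C$, then $v_1,v_2,\dots$ are supported in $J$ and converge geometrically. The limit is the same for all $v_0$ satisfying (3), and is within $C\tau$ of $v$ in $\ell_2$.*

With $\varepsilon\asymp\sqrt{\log p/n}$, the first and third bounds in (3) correspond to the two assumptions of Safo et al.

### 2.2 Oscillation Above the Threshold

**Theorem 2.3.** *Let $p\ge5$, and let $\mathcal S$ be generic with $\Delta(\mathcal S)>1$. There are a nonnegative definite $\mathcal M$ of rank three, an index $j$, and constants $\theta\in\mathbb R$ and $c>0$ with the following properties. The leading eigenvalue of $(\mathcal M,\mathcal S)$ is simple, and its unit eigenvector $v$ has $v_j=0$. Whenever*

$$
\|M-\mathcal M\|+\|S-\mathcal S\|+\tau\le c,\qquad |\tilde v_j/\tau-\theta|\le c, \tag{4}
$$

*with $\tilde v$ signed to be near $v$, the iteration started at $\tilde v$ satisfies*

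$$
\|v_{t+1}-v_t\|_2\ge c\tau\qquad\text{for every }t\ge0.
$$

For each small $\tau$, condition (4) holds with $S=\mathcal S$ and an $M$ obtained by rotating the eigenvectors of $(\mathcal M,\mathcal S)$ through an angle $O(\tau)$. Section 3 shows that sampling error can supply such a perturbation.

Call $S$ *stable* if every nonnegative definite $M$ with a simple leading eigenvalue has a neighborhood on which (2), started at $\tilde v$, converges for all $\tau$ below a common positive bound. Theorems 2.1 and 2.3 answer our question: **a generic $S$ with $p\ge5$ is stable if and only if $\Delta(S)<1$.**

### 2.3 Complexity Just Above the Threshold

One might hope that good conditioning, a large eigengap, or damping would remove the difficulty. The next two results show otherwise.

A *circuit* is built from rational constants, addition, maxima, and multiplication by rational constants. If it computes a map $f:[-1,1]^d\to[-1,1]^d$, we extend $f$ to $\mathbb R^d$ by clipping each argument to $[-1,1]$.

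**Theorem 2.4.** *Fix $d\ge1$ and $\epsilon\in(0,1)$. There are constants $r,C>0$ for which the following holds. From a circuit for $f$ one can construct, in polynomial time, a rational pair $(M,S)$ and a rational $d\times p$ matrix $Q$. The unit leading eigenvector $v$ has $s$ nonzero loadings, all equal, and $Qv=0$, $\|Q\|\le C/\sqrt s$. Moreover:*

*(a) $\lambda_1=1$, $\lambda_2\le\epsilon$, $\|S-I\|\le\epsilon$, $\|S^{-1}\|_1\le2+\epsilon$, and $\Delta(S)\le1+\epsilon$.*

*(b) If $\tau\le r/(100\sqrt s)$, one step of (2) is a continuous map $\Phi$ of*

$$
\mathcal C=\{u:\|u\|_2=1,\ \|u-v\|_2\le r\}
$$

*into itself. With $y(u)=Qu/\tau$, every $u\in\mathcal C$ satisfies*

$$
\|y(\Phi(u))-f(y(u))\|_\infty\le\epsilon\,(1+\|y(u)\|_\infty). \tag{5}
$$

Thus the iterates stay near $v$, while their rescaled errors follow $f$ up to a small error per step. By Brouwer's theorem, $\Phi$ has a fixed point in $\mathcal C$.

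**Corollary 2.5.** *Fix $d=2$ and $\epsilon\le1/20$. There is a constant $c>0$, independent of $p$, such that the following problem is PPAD-hard. Given a pair from Theorem 2.4 and a rational $\tau$ with $r/200\le\tau\sqrt s\le r/100$, find $u\in\mathcal C$ with $\|\Phi(u)-u\|_2\le c$.*

Meeting the stopping rule near $v$, by any algorithm, is therefore at least as hard as finding a Nash equilibrium of a two-player game.

## 3 Sparse Canonical Correlation Analysis

### 3.1 The SELP Iteration for CCA

Given $n$ observations, let $S_{xx},S_{xy},S_{yy}$ be the blocks of the sample correlation matrix. Following Safo et al., put $\tilde S_{xx}=S_{xx}+\sqrt{\log p/n}\,I$ and $\tilde S_{yy}=S_{yy}+\sqrt{\log q/n}\,I$. Their procedure for the first pair is as follows.

> **Algorithm 1**
>
> 1. Let $(\alpha_0,\beta_0)$ be the leading canonical pair of $(\tilde S_{xx},S_{xy},\tilde S_{yy})$, each vector scaled to unit $\ell_2$ norm.
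> 2. Given $(\alpha_t,\beta_t)$, let $\hat\rho_t$ be the sample correlation of their scores.
> 3. Minimize $\|\alpha\|_1$ subject to $\|S_{xy}\beta_t-\hat\rho_t\tilde S_{xx}\alpha\|_\infty\le\tau_x$. Minimize $\|\beta\|_1$ subject to $\|S_{yx}\alpha_t-\hat\rho_t\tilde S_{yy}\beta\|_\infty\le\tau_y$.
> 4. Normalize the solutions to obtain $(\alpha_{t+1},\beta_{t+1})$, and return to step 2.

Write $D_t=\|\alpha_{t+1}-\alpha_t\|_2+\|\beta_{t+1}-\beta_t\|_2$, and let $\rho_1\ge\rho_2\ge\cdots$ be the population canonical correlations.

**Theorem 3.1.** *Fix $p,q\ge5$ and generic correlation matrices $\Sigma_{xx},\Sigma_{yy}$. Let the observations be independent and Gaussian, and let $\tau_x,\tau_y$ be fixed positive multiples of $n^{-1/2}$.*

*(a) If $\Delta(\Sigma_{xx})<1$ and $\Delta(\Sigma_{yy})<1$, then for every $\Sigma_{xy}$ with $1>\rho_1>\rho_2$, Algorithm 1 converges geometrically with probability tending to one.*

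*(b) Otherwise there are a fixed $\Sigma_{xy}$ with $1>\rho_1>\rho_2$ and a constant $c>0$ such that*

$$
\liminf_{n\to\infty}P\big(D_t\ge c/\sqrt n\ \text{ for all }t\ge0\big)>0.
$$

In (b), every step is as large in order as the statistical error.

### 3.2 Implementation

There is a simple remedy: keep the constraint in (2), and minimize $u^TSu$ in place of $\|u\|_1$. This is the dual form of the lasso (Osborne et al., 2000), and the resulting CCA procedure is close to that of Mai and Zhang (2019). When $\Delta(S)<1$ it produces the same iterates as SELP.

With this change, Theorems 2.1 and 3.1(a) hold without any condition on $\Delta$; see the remark after Lemma A.1.

## 4 Analysis of the Motivating Example

An $m\times m$ compound symmetric matrix with correlation $\rho\in[0,1)$ has $\Delta=(m-1)\rho/\{1+(m-2)\rho\}<1$. For a block diagonal matrix, $\Delta$ is the maximum over the blocks. Hence all the population within-set covariances simulated by Safo et al. are stable, though narrowly: their block with $m=20$ and $\rho=.7$ has $\Delta\approx.98$.

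The matrix in (1) has $\Delta\approx1.12$. It is the three-variable design of Meinshausen et al. (2007), taken just past its critical correlation $.5$, with one weakly correlated variable added.

**Theorem 4.1.** *In the model of Section 1.1, let $\tau_x=\tau_y=\tau_n$, where $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. There is $c>0$ such that, with probability tending to one, both of the following hold:*

- *$D_t\ge c\tau_n$ for every $t\ge0$;*
- *for every $t\ge3$, the fourth loading of $\alpha_t$ is nonzero exactly when $t\equiv1$ or $2\pmod4$.*

## 5 Discussion

For small tuning parameters and generic $S$ with $p\ge5$, stability of iterated SELP is decided by the $\ell_1$ norms of the regressions of each variable on the rest. Non-convergence is compatible with consistency, since in fixed dimension the iterates stay within $O(\tau)$ of the initial vector. What fails is the definition of the estimator as a limit, and the selected set of variables can oscillate as well.

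Our results concern the leading eigenvector. The characterization leaves open dimensions below five and non-generic matrices with $\Delta\ge1$. Theorem 2.4 is a worst-case statement about a single pair $(M,S)$, and its construction uses very small entries. We do not know whether hardness survives random perturbation of the pair.

## Appendix

We call $x=S^{-1}Mv_t$ the *input* of the program in (2). Its feasible points are

$$
u=x-\tau S^{-1}g,\qquad g\in[-1,1]^p. \tag{6}
$$

### A.1 Convergence

The first lemma allows two spaces, so that it also covers CCA. In it, norms without subscripts and orthogonality refer to the inner products of $S'$ on $\mathbb R^{p'}$ and of $S$ on $\mathbb R^p$.

**Lemma A.1.** *Let $K:\mathbb R^{p'}\to\mathbb R^p$ have largest singular value $\sigma$, with unit singular vectors $Ke'=\sigma e$. Let its other singular values be at most $(1-\delta)\sigma$, where $0<\delta\le1$. Suppose*

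$$
\eta=\frac{\tau\sqrt p}{\sigma\sqrt{\lambda_{\min}(S)\lambda_{\min}(S')}}\le\frac{\delta^2}{50}.
$$

*For $h\perp e'$ with $\|h\|\le1$, let $u$ solve the program with input $K(e'+h)/\|e'+h\|_2$.*

*(a) The vector $u$ is a positive multiple of $e+h^+$, where $h^+\perp e$ and $\|h^+\|\le(1-.9\delta)\|h\|+1.5\eta$.*

*(b) If $\Delta(S)<1$, then $u$ is unique, and $h\mapsto h^+$ is $(1-\delta/2)$-Lipschitz on $\|h\|\le\delta/25$.*

*Proof.* Multiplying $u$ by $\|e'+h\|_2/\sigma$ gives

$$
w=e+Kh/\sigma-\kappa S^{-1}g,\qquad \kappa=\tau\|e'+h\|_2/\sigma.
$$

Since $\|S^{-1}g\|\le\sqrt{p/\lambda_{\min}(S)}$, the last term has norm at most $\sqrt2\eta$. Hence

$$
\|h^+\|\le\frac{(1-\delta)\|h\|+\sqrt2\eta}{1-\sqrt2\eta},
$$

which gives (a).

For (b), we first repeat the argument of Meinshausen et al. If $u_i\ne0$ and $g_i\ne\operatorname{sign}u_i$, move $g_i$ slightly toward $\operatorname{sign}u_i$. This decreases $\|u\|_1$ at rate at least $\tau(\Omega_{ii}-\sum_{l\ne i}|\Omega_{li}|)>0$. Every solution therefore satisfies

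$$
g\in\partial\|u\|_1. \tag{7}
$$

Take solutions for $h_1$ and $h_2$. Monotonicity of the subdifferential gives $(g_1-g_2)^T(w_1-w_2)\ge0$. Subtract the two formulas for $w$ and take the inner product with $w_1-w_2$ to obtain

$$
\|w_1-w_2\|\le(1-\delta)\|h_1-h_2\|+|\kappa_1-\kappa_2|\,\|S^{-1}g_2\|\le(1-\delta+\eta)\|h_1-h_2\|.
$$

In particular the solution is unique.

If $\|h\|\le\delta/25$, then $\|w-e\|\le.07\delta$. On this ball the derivative of $w\mapsto h^+=w/\langle w,e\rangle-e$ has norm $\|w\|/\langle w,e\rangle^2\le1+\delta/4$. Finally, $(1+\delta/4)(1-\delta+\eta)\le1-\delta/2$. ∎

*Remark.* Part (a) uses only feasibility, and part (b) uses $\Delta(S)<1$ only through (7). For every $S$, (7) is the optimality condition for minimizing $u^TSu$ over (6). The lemma therefore holds for the modified step of Section 3.2 with no condition on $\Delta$.

**Proof of Theorem 2.1.** Apply the lemma with $S'=S$ and $K=S^{-1}M$. By (a), the ball $\|h\|\le2\eta/\delta$ is invariant, and it is reached in finitely many steps from $\|h\|\le1$. Its radius is at most $\delta/25$, so by (b) the iteration is a contraction on it. ∎

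**Proof of Corollary 2.2.** Constants depend only on $s$ and $\gamma$. Fix a nonempty $A\subseteq J$. Let $b_l$ be the $\ell_1$ norm of the population coefficients in the regression of variable $l$ on the variables in $A$. Then $b_l=1$ on $A$. For $l\notin A$, projecting the full regression of variable $l$ onto the variables in $A$ gives $b_l\le(1-\gamma)\max_m b_m$. Thus the maximum is one, and $b_l\le1-\gamma$ off $A$.

A sample coefficient vector differs from its population value $\beta$ by $S_{AA}^{-1}(S_{Al}-S_{AA}\beta)=O(\varepsilon)$. Consequently $\Delta(S_{JJ})<1$, and the rows of $B=S_{J^cJ}S_{JJ}^{-1}$ have $\ell_1$ norm at most $1-\gamma/2$.

Let $a=Mv_t$, where either $t=0$ or $v_t$ is supported in $J$. Take $x^*=v$ in the first case and $x^*=\mathcal S^{-1}\mathcal Mv_t$ in the second. Then $x^*$ is supported in $J$, $\|x^*\|_2\le1/\gamma$, and $\|a-Sx^*\|_\infty=O(\varepsilon)$. For large $C$ it follows that

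$$
\|a_{J^c}-Ba_J\|_\infty\le\gamma\tau/2.
$$

A vector $u$ supported in $J$ that satisfies the constraints indexed by $J$ then satisfies all of them, because

$$
(a-Su)_{J^c}=a_{J^c}-Ba_J+B(a-Su)_J.
$$

For any feasible $u$, the vector $(u_J+B^Tu_{J^c},0)$ has the same value of $(Su)_J$. Its $\ell_1$ norm is strictly smaller unless $u_{J^c}=0$.

By induction, from $v_1$ onward the iteration is that of $(M_{JJ},S_{JJ})$. This pair is an $O(\varepsilon)$ perturbation of $(\mathcal M_{JJ},\mathcal S_{JJ})$, which has leading eigenvector $v_J$ and gap at least $\gamma$. Feasibility gives $v_1=v+O(\tau)$. Theorem 2.1 and the invariant ball in its proof complete the argument. ∎

### A.2 Oscillation

In this subsection $\Omega=\mathcal S^{-1}$, $\langle a,b\rangle=a^T\mathcal Sb$, and orthogonality refers to this inner product.

An edge of the cube is written $(z,j)$, where $z_j=0$ and $z_l=\pm1$ for $l\ne j$. Its points are $z+\zeta e_j$ with $|\zeta|\le1$. Put

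$$
\omega=\Omega e_j,\qquad F=\{l:|(\Omega z)_l|<|\omega_l|\}.
$$

Thus $F$ lists the entries of $\Omega(z+\zeta e_j)$ that change sign along the edge. Note that $\langle\omega,w\rangle=w_j$ for all $w$.

Suppose $z_lx_l>\tau\|\Omega\|_1$ for all $l\ne j$. Then every point (6) with $S=\mathcal S$ has $\|u\|_1=z^Tx+\tau H_\xi(g)$, where

$$
\xi=x_j/\tau,\qquad H_\xi(g)=|\xi-\omega^Tg|-z^T\Omega g.
$$

**Lemma A.2.** *Suppose the genericity condition holds on the edge $(z,j)$. Then $H_\xi$ has a unique minimizer $g(\xi)$ on the cube. It is continuous in $\xi$ and constant on each side of an interval $[\xi_-,\xi_+]$, on which $\omega^Tg(\xi)=\xi$. This interval is divided into nondegenerate pieces $P_l$, $l\in F$, with $g'=e_l/\omega_l$ on $P_l$.*

*Proof.* A point $g$ is optimal exactly when there is a subgradient $\zeta$ of $|\cdot|$ at $\xi-\omega^Tg$ such that $g_l=\operatorname{sign}(\Omega z+\zeta\omega)_l$ wherever that entry is nonzero.

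As $\zeta$ increases from $-1$ to $1$, the entries in $F$ change sign one at a time. The admissible $g$ therefore form a path along edges of the cube. On this path $g_l$ moves from $-\operatorname{sign}\omega_l$ to $\operatorname{sign}\omega_l$ for each $l\in F$ in turn, so $\omega^Tg$ increases strictly.

If $\xi<\omega^Tg$, then $\zeta=-1$ and $g$ is the start of the path. If $\xi>\omega^Tg$, it is the end. Otherwise $g$ is the unique point of the path with $\omega^Tg=\xi$. ∎

Let $v$ have sign vector $z$ and $\|v\|_2=1$. Let $w_1,\dots,w_m$ be orthonormal and orthogonal to $v$, and let $\mu_1,\dots,\mu_m\in(0,1)$ be distinct. Define

$$
\mathcal M=\mathcal S\Big(\frac{vv^T}{\langle v,v\rangle}+\sum_k\mu_kw_kw_k^T\Big)\mathcal S,\qquad \phi_k(\xi)=w_{kj}\,w_k^Tg(\xi),
$$

$$
G(y)_k=\mu_ky_k-\phi_k\Big(\theta+\sum_l\mu_ly_l\Big). \tag{8}
$$

**Lemma A.3.** *Let $(M,S)\to(\mathcal M,\mathcal S)$, $\tau\to0$ and $\tilde v_j/\tau\to\theta$. Let $\tilde w_k\to w_k$ be the corresponding $S$-normalized eigenvectors. Start (2) at $\tilde v$ and put $y_{tk}=w_{kj}\tilde w_k^TSv_t/\tau$. Then $y_0=0$ and*

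$$
\sup_t\|y_{t+1}-G(y_t)\|_2\to0.
$$

*Proof.* All error terms are uniform in $t$. Lemma A.1(a) gives $v_t=\tilde v+O(\tau)$. The remaining eigenvalues of $(M,S)$ tend to zero, so the input is

$$
x=(1+o(1))\tilde v+\sum_k\mu_k(\tilde w_k^TSv_t)w_k+o(\tau). \tag{9}
$$

Thus $x\to v$, and $x_j/\tau=\theta+\sum_k\mu_ky_{tk}+o(1)$ is bounded.

The vector $g_t$ in (6) minimizes the version of $H_{x_j/\tau}$ built from $S$. By compactness and the uniqueness in Lemma A.2, $g_t=g(x_j/\tau)+o(1)$. The claim follows from $\|u_{t+1}\|_2\to1$ and

$$
\tilde w_k^TSu_{t+1}=(\mu_k+o(1))\,\tilde w_k^TSv_t-\tau\tilde w_k^Tg_t.\qquad∎
$$

The next lemma finds the directions needed for oscillation in every generic matrix above the threshold.

**Lemma A.4.** *Under the assumptions of Theorem 2.3, there are an edge $(z,j)$, an index $i\in F\setminus\{j\}$, and nonzero mutually orthogonal vectors $v,a_1,a_2$ in $E=\{w:w_j=0\}$ such that*

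$$
\operatorname{sign}v=z,\qquad a_{1i}\omega_i<0,\qquad a_{2l}\omega_l\ge0\quad(l\in F).
$$

*Proof.* Call an edge *mixed* if $F'=F\setminus\{j\}$ is nonempty. Since $\Delta(\mathcal S)>1$, some $(\Omega\zeta)_i$ takes both signs on the vertices with $\zeta_i=1$. Hence a mixed edge exists.

Call an edge *exceptional* if $F'$ contains every $l\ne j$ and the numbers $z_l\omega_l$, $l\ne j$, share one sign. We first show that some mixed edge is not exceptional. Suppose otherwise.

Say that $l$ is *reversed* at a vertex $\zeta$ if $\zeta_l(\Omega\zeta)_l<0$. On an exceptional edge in direction $j$, all $l\neq j$ are reversed at one endpoint and none is reversed at the other. At the first endpoint $j$ is not reversed, because $\zeta^T\Omega\zeta>0$. Start there and fix $l\ne j$.

At any vertex where $l$ is reversed and $j$ is not, an edge in a third direction cannot be exceptional. It is therefore not mixed, and crossing it preserves the status of both $l$ and $j$. So $l$ is reversed on the whole face that fixes $\zeta_l$ and $\zeta_j$. This forces $|\Omega_{lj}|>\sum_{m\ne j}|\Omega_{lm}|$. All $2^{p-1}$ edges in direction $j$ are then mixed, but at most two of them are exceptional. This is a contradiction.

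Now fix a mixed edge that is not exceptional.

*Case $|F'|\le2$.* Choose $i\in F'$. Let $a_0\in E$ satisfy $\langle a_0,w\rangle=w_i$ for all $w\in E$. Choose $v$ with signs $z$ and not parallel to $a_0$. Since $\dim E\ge4$, there is a nonzero $a_2\in E$ that vanishes on $F'$ and is orthogonal to $v$.

Let $a_1$ be the component of $a_0$ orthogonal to $v$. Then $\langle a_1,a_2\rangle=a_{2i}=0$ and $a_{1i}=\langle a_1,a_1\rangle\ne0$. Change the sign of $a_1$ if necessary.

*Case $|F'|\ge3$.* Since the edge is not exceptional, there is $z'\ne\pm z$ with $z'_j=0$, all other entries $\pm1$, and $z'_l=\operatorname{sign}\omega_l$ on $F'$. Choose $l,m\ne j$ with $z'_l=z_l$ and $z'_m=-z_m$.

Consider $\langle v,a_2\rangle$ on the connected set where $\operatorname{sign}v=z$ and $\operatorname{sign}a_2=z'$. It is positive near $(z_le_l,z'_le_l)$ and negative near $(z_me_m,z'_me_m)$, so it vanishes somewhere. Fix such a pair.

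The orthogonal complement of $v,a_2$ in $E$ has codimension two. Three independent coordinate functionals cannot all vanish on it. It therefore contains an $a_1$ with $a_{1i}\omega_i<0$ for some $i\in F'$. ∎

**Proof of Theorem 2.3.** We build an injective planar map $G$ whose only fixed point repels.

Scale the vectors of Lemma A.4 so that $\langle a_k,a_k\rangle=1$. For small $\epsilon>0$, let $w_1,w_2$ be the normalizations of

$$
a_1+\epsilon\omega-\epsilon^3\omega_ja_2,\qquad a_2+\epsilon^2\omega.
$$

They are orthogonal to each other and to $v$. On $P_l$ we have $\phi_k'=w_{kj}w_{kl}/\omega_l$, so

$$
\phi_1'=\epsilon\,\omega_ja_{1l}/\omega_l+O(\epsilon^2),\qquad
\phi_2'=\frac{\epsilon^2\omega_j\,(a_{2l}/\omega_l+\epsilon^2)}{1+\epsilon^4\omega_j}>0.
$$

Fix $\epsilon$ so small that $|\phi_1'|+|\phi_2'|<1$ on every piece, and $\chi=1-\phi_1'-\phi_2'$ exceeds one on $P_i$.

Choose $\mu_1\in(0,1)$ with $\mu_1^2\chi>1$ on $P_i$. Then choose $\mu_2\in(\mu_1,1)$ so close to one that

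$$
\psi(\xi)=\xi+\sum_{k=1}^2\frac{\mu_k}{1-\mu_k}\phi_k(\xi)
$$

has positive slope on every piece. This is possible because $\phi_2'>0$ there. Outside the pieces $\psi$ has slope one. Pick $\xi^*$ in the interior of $P_i$ with $\phi_2(\xi^*)\neq0$, and set $\theta=\psi(\xi^*)$. Write $\xi=\theta+\mu_1y_1+\mu_2y_2$.

*The map $G$ is injective.* The sum $G(y)_1+G(y)_2=\xi-\theta-\phi_1(\xi)-\phi_2(\xi)$ is strictly increasing in $\xi$. Hence $G(y)$ determines $\xi$, and then $y$.

*It has exactly one fixed point $y^*$, and $y^*\ne0$.* The fixed point equations are $y_k=-\phi_k(\xi)/(1-\mu_k)$ and $\psi(\xi)=\theta$. They hold exactly when $\xi=\xi^*$.

*This fixed point repels.* Near $y^*$ the map is affine. Its matrix $\Gamma$ satisfies

$$
\operatorname{tr}\Gamma>0,\qquad\det\Gamma=\mu_1\mu_2\chi>1,\qquad\det(I-\Gamma)=(1-\mu_1)(1-\mu_2)\psi'(\xi^*)>0.
$$

Complex eigenvalues therefore have modulus greater than one. Real eigenvalues are positive, lie on the same side of one, and have product greater than one, so both exceed one.

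Choose a norm in which $\Gamma^{-1}$ is a strict contraction, and a small open ball $U$ about $y^*$ with $0\notin U$. Then $G(U)$ contains a strictly larger concentric ball. By injectivity, $G$ maps the complement of $U$ outside that larger ball.

Also $\|G(y)-y\|_2$ is bounded away from zero outside $U$. Indeed, it has no zero there, and it tends to infinity with $\|y\|_2$ because the $\phi_k$ are bounded.

Hence there is $c_0>0$ such that

$$
y_0=0\ \text{ and }\ \sup_t\|y_{t+1}-G(y_t)\|_2\le c_0\quad\Longrightarrow\quad\inf_t\|y_{t+1}-y_t\|_2\ge c_0. \tag{10}
$$

By Lemma A.3, the hypothesis of (10) holds under (4) when $c$ is small. Since $\|y_{t+1}-y_t\|_2\le C\|v_{t+1}-v_t\|_2/\tau$, the theorem follows. ∎

### A.3 Complexity

**Proof of Theorem 2.4.** Fix a rational $r\in(0,\epsilon/100]$. We then choose a large integer $m$ depending on $r$, a large integer $R$, and a small rational $\varpi>0$, in that order.

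*Step 1: the circuit as an $\ell_1$ regression.* The idea of evaluating a circuit by a linear program is taken from Mehta (2014). We need a form that fits inside (6). Rewrite the circuit as

$$
g_k=\operatorname{median}(\ell_{k1},\ell_{k2},\ell_{k3}),\qquad k=1,\dots,N,
$$

where each $\ell_{ka}$ is affine in $y,g_1,\dots,g_{k-1}$, and all gate values lie in $[-1,1]$ for every $y\in\mathbb R^d$. To do so, clip each input by $\operatorname{median}(y_i,-1,1)$, rescale the intermediate values, and use $\max(a,b)=\operatorname{median}(a,b,1)$. An affine gate has three equal arguments.

As the last gates, include $R$ copies of each output $f_i$ and $R$ copies of $-f_i$. Take $R$ to be the larger of the number of other gates and a sufficiently large constant depending on $d,r,m$. Then $N\le(2d+1)R$.

Define matrices $V,A$ and a vector $\kappa$, each with $3N$ rows, by

$$
(Vy-Ag-\kappa)_{ka}=\varpi^k\{\ell_{ka}(y,g)-g_k\}.
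$$

Let $L\ge1$ bound the coefficients of the $\ell_{ka}$, and suppose $3L\varpi/(1-\varpi)<1$. Then the vector of gate values is the unique minimizer of

$$
\|Vy-Ag-\kappa\|_1\quad\text{over }g\in[-1,1]^N. \tag{11}
$$

Indeed, move the first incorrect coordinate $g_k$ toward its gate value. Its three terms decrease at total rate at least $\varpi^k$, while later terms increase at rate at most $3L\sum_{k'>k}\varpi^{k'}<\varpi^k$.

Below, "negligible" means at most $\varpi L$ times a polynomial in $N$. All such quantities can be made as small as we require with a $\varpi$ of polynomial bit length.

*Step 2: the matrix $S$.* Use four groups of coordinates $T,Z,H,H'$, of sizes $N,3N,mN,m^2N$. Let $\Omega$ be symmetric with unit diagonal and $\Omega_{ZT}=A$. For $i\in T$, $j\in Z$, $h\in H$ and $h'\in H'$, put

$$
\Omega_{jh}=\frac{1+r}{|H|},\quad
\Omega_{jh'}=\frac{r+\kappa_j}{|H'|},\quad
\Omega_{ih'}=-\frac1{|H'|},\quad
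\Omega_{hh'}=-\frac{1+r}{|H'|}.
$$

All other off-diagonal entries are zero. Up to negligible terms, $\|\Omega-I\|=O(m^{-1/2})$ and every off-diagonal absolute row sum is at most $1+2r+O(1/m)$. For large $m$, the matrix $S=\Omega^{-1}$ is therefore positive definite, has $\|S-I\|\le r$, and satisfies the claims about $S$ in (a).

Let $B=T\cup H\cup H'$, $s=|B|$ and $v=\mathbf 1_B/\sqrt s$. Note that $p\le2s$ and $s\le3m^2(2d+1)R$. If an input has $x_l>3\tau$ on $B$, then minimizing $\|u\|_1$ over (6) amounts to minimizing

$$
-(\Omega\mathbf 1_B)^Tg+\|x_Z/\tau-(\Omega g)_Z\|_1. \tag{12}
$$

The relevant coefficients are as follows.

| Group of $l$ | $(\Omega\mathbf 1_B)_l$ | $\sum_{j\in Z}\lvert\Omega_{jl}\rvert$ |
|---|---|---|
| $T$ | $0$ | negligible |
| $Z$ | $1+2r+$ negligible | $1$ |
| $H$ | $-r$ | $O(1/m)$ |
| $H'$ | $1-O(1/m)$ | $O(1/m^2)$ |

In the last three rows, the linear coefficient exceeds in absolute value the Lipschitz constant of the $\ell_1$ term in $g_l$. Every minimizer thus has $g_Z=\mathbf 1$, $g_H=-\mathbf 1$ and $g_{H'}=\mathbf 1$.

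With these values, $(\Omega g)_Z=Ag_T+\kappa$ exactly. So when $x_Z=\tau Vy$, problem (12) reduces to (11), and $g_T$ is the vector of gate values at $y$.

*Step 3: the matrix $M$.* Let $W_0$ be the $p\times d$ matrix whose rows in $Z$ form $V$. In column $i$, put $-1/(2R)$ at the copies of $f_i$ and $1/(2R)$ at the copies of $-f_i$. Its other entries are zero. Define

$$
W=W_0-\frac{vv^TSW_0}{v^TSv},\qquad Q=W^TS,\qquad M=\frac{Svv^TS}{v^TSv}+Q^TQ.
$$

These matrices are rational, $Qv=0$, and the rows of $W$ in $Z$ still form $V$.

At $\varpi=0$, the vector $Sv$ is constant on $T$ by symmetry, so $v^TSW_0=0$. Thus $W-W_0$ is negligible. It follows that the rows of $W$ have norm at most $1/R$, that $\|W\|\le R^{-1/2}$, and that $\|Q\|\le2R^{-1/2}\le C/\sqrt s$. In particular $\lambda_1=1$ and $\lambda_2\le\|WQ\|\le2/R$, which completes (a).

*Step 4: one iteration.* For $u\in\mathcal C$, the input is

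$$
x=\vartheta v+WQu,\qquad \vartheta=v^TSu/v^TSv,\qquad|\vartheta-1|\le2r.
$$

For large $R$ we have $\|WQu\|_\infty\le2R^{-3/2}\le1/(4\sqrt s)$, so $x_l>3\tau$ on $B$. Also $x_Z=\tau Vy(u)$. By Step 2, the solution $u^+=x-\tau\Omega g$ is unique and continuous in $u$. Moreover

$$
\|u^+-\vartheta v\|_2\le2/R+2\tau\sqrt p\le r/10.
$$

Hence $\Phi(u)\in\mathcal C$ and $|\|u^+\|_2-1|\le3r$. Finally,

$$
Qu^+/\tau=QWy(u)-W^Tg.
$$

Here $\|QW\|\le2/R$, and $-W^Tg$ differs negligibly from $f(y(u))$. Dividing by $\|u^+\|_2$ gives (5). ∎

**Proof of Corollary 2.5.** Mehta (2014, Theorem 14) proves that it is PPAD-hard to find an exact fixed point of a map of the unit square into itself given by a circuit of our kind. Translate such a map $f_0$ to $[-\frac12,\frac12]^2$ and extend it by clipping. For a large $\Lambda$, define on $[-1,1]^2$

$$
f(y)=\operatorname{clip}_{[-1,1]}\big(y+\Lambda\{f_0(y)-y\}\big),
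$$

and apply Theorem 2.4.

Since $\|Q\|/\tau\le200C/r$, we can choose the constant $c$ so that $\|\Phi(u)-u\|_2\le c$ implies $\|y(\Phi(u))-y(u)\|_\infty\le1/10$. For $y=y(u)$, inequality (5) first gives $\|y\|_\infty\le2$ and then $\|f(y)-y\|_\infty\le1/4$. The last bound persists when $y$ is clipped to $[-1,1]^2$, so assume that $y$ lies in this square.

The clipping in the definition of $f$ is inactive at $y$. If it acted from above in coordinate $k$, then $f_0(y)_k>y_k\ge3/4$, which is impossible. The other side is symmetric. Therefore $\|f_0(y)-y\|_\infty\le1/(4\Lambda)$.

Fix the outcomes of all maximum gates of $f_0$ at $y$. This defines a polytope on which $f_0$ is affine. The minimum of $\|f_0(y')-y'\|_\infty$ over that polytope is the value of a linear program whose size is polynomial in the size of $f_0$. It is thus either zero or at least $2^{-b}$, for a polynomially bounded $b$ that does not depend on $\Lambda$. With $\Lambda=2^b$ it is zero, and the linear program returns a fixed point of $f_0$. ∎

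### A.4 Canonical Correlation Analysis

**Proof of Theorem 3.1.** Apply Lemma A.1 to $\tilde S_{xx}^{-1}S_{xy}$ and $\tilde S_{yy}^{-1}S_{yx}$. With probability tending to one, part (a) keeps all iterates within $O(\tau_x+\tau_y)$ of $(\alpha_0,\beta_0)$. In particular $\hat\rho_t>0$, so this factor can be dropped from both programs.

The condition $\Delta<1$ is open. Under the assumptions of (a), Lemma A.1(b) therefore makes the joint update a contraction in the maximum of the two norms, with probability tending to one. This proves (a).

For (b), assume without loss of generality that $\Delta(\Sigma_{xx})>1$. Take $v,w_k,\mu_k,\theta,j$ from the proof of Theorem 2.3 with $\mathcal S=\Sigma_{xx}$, and let $\bar v=v/\langle v,v\rangle^{1/2}$. Put $g^0=\operatorname{sign}(\Sigma_{yy}^{-1}\mathbf 1)$, which has no zero entry. Since $q\ge4$, there are $\Sigma_{yy}$-orthonormal vectors $b_0,b_1,b_2$ such that $b_0$ has positive entries and $b_k^Tg^0=0$ for $k\ge1$. Set

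$$
\Sigma_{xy}=\tfrac12\Sigma_{xx}\Big(\bar vb_0^T+\sum_{k\ge1}\sqrt{\mu_k}\,w_kb_k^T\Big)\Sigma_{yy}. \tag{13}
$$

The nonzero canonical correlations are $1/2$ and the numbers $\sqrt{\mu_k}/2$.

Consider any sequence of sample matrices converging to these population matrices. Sign the initial pair so that $\alpha_0\to v$. Uniformly in $t$, the $\ell_2$ norms of the two unnormalized solutions tend to constants $\nu_x,\nu_y$ with $\nu_x\nu_y=1/4$. Put $\tau=\tau_x/\nu_x$, and suppose that $\alpha_{0j}/\tau\to\theta$.

Let $\tilde w_k,\tilde b_k$ be the sample canonical vectors converging to $w_k,b_k$. Define

$$
A_{tk}=\tilde w_k^T\tilde S_{xx}\alpha_t,\qquad B_{tk}=\tilde b_k^T\tilde S_{yy}\beta_t,\qquad A_{-1,k}=0.
$$

These quantities are $O(\tau)$.

Every feasible point of the program for $\beta$ has positive entries. Its solution therefore has $g=g^0$ in (6). Since $\tilde b_k^Tg^0\to0$,

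$$
\nu_yB_{t+1,k}=\tfrac12\sqrt{\mu_k}\,A_{tk}+o(\tau),\qquad t\ge-1. \tag{14}
$$

Divide the input and the tuning parameter of the program for $\alpha_{t+2}$ by $\nu_x$. The tuning parameter becomes $\tau$, and by (14) the input becomes

$$
(1+o(1))\alpha_0+\sum_k\mu_kA_{tk}w_k+o(\tau).
$$

This has the form (9). The proof of Lemma A.3 now shows that $y_{tk}=w_{kj}A_{tk}/\tau$ satisfies

$$
y_{-1}=y_0=0,\qquad\sup_{t\ge-1}\|y_{t+2}-G(y_t)\|_2\to0. \tag{15}
$$

By (14) again,

$$
\|y_{t+1}-y_{t-1}\|_2\le CD_t/\tau+o(1),\qquad t\ge0. \tag{16}
$$

Apply (10) to the even and the odd subsequences. We conclude that there are $c,c'>0$ such that $\inf_tD_t\ge c/\sqrt n$ whenever $n$ is large, the sample matrices are within $c'$ of their limits, and $|\alpha_{0j}/\tau-\theta|\le c'$.

It remains to show that the last event has positive limiting probability. The loading $\alpha_{0j}$ is a smooth function of the sample correlations and the two ridge coefficients, and it vanishes at the population values. Its derivative in $\Sigma_{xy}$ is nonzero. To see this, apply to $\bar v,w_1,w_2$ in (13) a $\Sigma_{xx}$-rotation in the plane of $\bar v$ and $\omega$; this changes the $j$th loading of $\bar v$ at a nonzero rate.

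The joint population covariance is nonsingular, so the off-diagonal sample correlations have a nondegenerate normal limit. By the delta method, $\sqrt n\,\alpha_{0j}$ has a normal limit with positive variance, and the ridge terms only shift its mean. Since $\sqrt n\,\tau$ is constant, (b) follows. ∎

**Proof of Theorem 4.1.** The model has the form (13) with one term in the sum:

$$
v\propto(1,1,1,0),\quad w_1=\frac{(-3,2,2,.8)}{\sqrt{4.92}},\quad\mu_1=.64,\quad b_0=\frac{(1,1)}{\sqrt2},\quad b_1=\frac{(1,-1)}{\sqrt2}.
$$

Take $z=(1,1,1,0)$ and $j=4$. With $a=(1,-.52,-.52,-.05)^T$,

$$
\Omega=\operatorname{diag}(0,1,1,1)+\frac{aa^T}{.4567},\qquad
\Omega(z+\zeta e_4)=(0,1,1,\zeta)^T-\frac{.04+.05\zeta}{.4567}\,a.
$$

The first entry changes sign at $\zeta=-.8$, the fourth near $\zeta=-.004$, and the others stay positive. Lemma A.2 therefore applies, with the following breakpoints, given to four decimals.

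| $g$ | $\xi=\omega^Tg$ | $\phi_1(\xi)$ |
|---|---|---|
| $(1,1,1,-1)$ | $-1.0011$ | $0.0325$ |
| $(-1,1,1,-1)$ | $-0.7821$ | $1.0081$ |
| $(-1,1,1,1)$ | $1.2288$ | $1.2683$ |

The fourth loading of $\alpha_0$ is $O_P(n^{-1/2})=o_P(\tau_n)$. Hence (15) and (16) hold in probability with $\theta=0$. In the variable $\xi=.64y$, the map $G$ becomes $\xi\mapsto.64\{\xi-\phi_1(\xi)\}$. To four decimals, this equals

$$
.64\xi-.0208\quad(\xi\le-1.0011),\qquad .5572\xi-.7100\quad(-.7821\le\xi\le1.2288).
$$

Let $I_1=[-.76,-.70]$ and $I_2=[-1.14,-1.09]$. The map sends $0$ into the interior of $I_1$, sends $I_1$ into the interior of $I_2$, and sends $I_2$ into the interior of $I_1$. These inclusions survive the errors in (15). With probability tending to one, $.64y_t$ thus lies in $I_1$ for $t\equiv1,2\pmod4$ and in $I_2$ for $t\equiv3,0\pmod4$, for all $t\ge1$. Inequality (16) gives the bound on $D_t$.

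Lemma A.2 also applies to the nearby sample matrix, whose breakpoints converge to those in the table. The fourth loading of $\alpha_{t+2}$ is therefore exactly zero when $.64y_t\in I_1\subset(\xi_-,\xi_+)$, and nonzero when $.64y_t\in I_2\subset(-\infty,\xi_-)$. This is the stated selection pattern. ∎
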